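# Rate-Distortion Function of the Symmetric Two-Community Stochastic Block Model at Fixed Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hamming rate-distortion function of the stochastic block model (SBM) on $n$ nodes is known up to an additive $O(n)$. At fixed signal-to-noise ratio, this error is as large as the whole effect of the communities. We determine the function to within $o(n)$, uniformly in the distortion, for two symmetric communities with any fixed signal-to-noise ratio $\theta^2$ and any edge density $p$ with $np(1-p)\to\infty$. The distortion is the Hamming distortion when $p=1/2$. At other densities it is weighted so that edges and non-edges have equal total weight.

For $\theta\le1$ the function agrees with that of the Erdős–Rényi model up to $o(n)$. For $\theta>1$ there are three phases. Up to $1/(4\theta^2)$ nats per node the communities save only $o(n)$, and every optimal reconstruction carries $o(n)$ information about them. At high rates the Shannon lower bound is tight. In between, the function lies strictly between these two curves. There it is the Legendre transform of an explicit spin glass free energy, and it is attained by codebooks whose words are disjoint unions of two cliques.

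## I. Introduction

A graph with communities has less entropy than an Erdős–Rényi (ER) graph of the same density, so it should be easier to compress. For lossy compression this raises two questions. How much do the communities save at a given distortion? And does an optimally compressed graph still contain them?

The SBM is the standard setting for such questions. With two symmetric communities, it is governed by a signal-to-noise ratio $\theta^2$, and the labels can be partly recovered exactly when $\theta>1$ (see the survey [2]). Many of the model's most studied phenomena occur when $\theta$ stays fixed as the graph grows. An encoder then cannot separate the communities from the noise without error.

Lossless compression is well studied, both for graph structures [3] and for block models [4], [5]. For fixed $\theta$ and diverging degrees, Deshpande, Abbe and Montanari [6] computed the mutual information between the graph and its labels. Their formula gives the entropy of the graph to within $o(n)$.

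Less is known in the lossy case. Bustin and Shayevitz [7] treat a local distortion for directed graphs, and [8] adds a perception constraint for graphs with independent edges. The closest work is that of Wafula, Vippathalla, Coon and Badiu [1]. They found the Hamming rate-distortion function of the SBM when the encoder and the decoder both know the labels, and deduced the function without side information up to $O(n)$. They also suggested relating lossy compression to partial recovery. At fixed $\theta$, however, the entire contribution of the communities is hidden in their $O(n)$ term. Computing it means going past the distortion at which the Shannon lower bound stops being tight, which is a classical difficulty even for binary Markov sources [9].

We answer both questions for two symmetric communities, with fixed $\theta$ and $np(1-p)\to\infty$. We use the Hamming distortion at density $p=1/2$ and a balanced weighting of it at other densities. Theorem 1 gives the rate-distortion function to within $o(n)$ at every distortion, and is the lossy counterpart of [6]. Theorem 2 shows that for $\theta>1$, optimal reconstructions at a fixed rate per node allow partial recovery exactly when that rate exceeds $1/(4\theta^2)$ nats.

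The main work is the converse. A random codebook of two-clique graphs is described by the Sherrington–Kirkpatrick (SK) model with a ferromagnetic term, whose free energy is known [10], [11]. We must show that no other distribution on graphs does better. A general distribution leads to a vector spin glass with an arbitrary prior and a non-convex covariance, to which Guerra's interpolation [12] does not apply directly. We use Mourrat's idea of examining such models at a contact point [13]; see [14] for recent progress on non-convex models. In place of synchronization [15], we need only the linear Ghirlanda–Guerra identities [16]. The resulting bound is then optimized over all priors by a sharp one-dimensional inequality.

## II. Preliminaries

Graphs are simple, have vertex set $[n]$, and are described by their edge indicators $E_{i,j}$, $i<j$. Logarithms are natural, $N=\binom n2$, $\bar p=1-p$, and $a\wedge b=\min\{a,b\}$. The variables $z$, $z_i$ and $Z_{i,j}$ are independent standard Gaussians. We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.

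### A. Stochastic Block Model

Let $\mathbf X$ be uniform on $\{\pm1\}^n$. Given $\mathbf X$, the edges of $G_n$ are independent. They have probability $w_+$ if $X_i=X_j$ and $w_-$ otherwise, where

$$w_\pm=p\pm\theta\sqrt{p\bar p/n},\qquad \theta\ge0\ \text{ is fixed},\qquad np\bar p\to\infty. \tag{1}$$

The density $p=p_n$ is otherwise arbitrary, so the average degree may diverge arbitrarily slowly. The case $\theta=0$ is the ER model.

### B. Rate-Distortion Theory

We use the balanced Hamming distortion

$$d(G_n,\hat G_n)=\sum_{i<j}\left[\frac{\mathbb 1(E_{i,j}=1,\hat E_{i,j}=0)}{2p}+\frac{\mathbb 1(E_{i,j}=0,\hat E_{i,j}=1)}{2\bar p}\right]. \tag{2}$$

Thus $\mathbb Ed/N$ is the average of the miss rate and the false alarm rate. For $p=1/2$ it is exactly the distortion used in [1].

The rate-distortion function $R_{G_n}(D)$ is the minimum of $I(G_n;\hat G_n)$ subject to $\mathbb Ed\le D$. We write $R_{\rm ER}(D)$ for the same function when $\theta=0$. Let $R^{\rm op}_{G_n}(D)$ be the least value of $\log|\mathcal C|$ over sets $\mathcal C$ of graphs with $\mathbb E\min_{\hat G\in\mathcal C}d(G_n,\hat G)\le D$. Then $R_{G_n}\le R^{\rm op}_{G_n}$.

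We will use the Gibbs variational inequality in the following form. If $A$ has law $Q$ on a finite set, then

$$\mathbb Ef(U,A)\le I(U;A)+\mathbb E\log\sum_{A'}Q(A')e^{f(U,A')}. \tag{3}$$

### C. Sherrington–Kirkpatrick Model

For $\mu,v\ge0$ and $j=1,2$, put

$$\psi(\mu,v)=\mathbb E\log\cosh(\mu+\sqrt v z)-\frac v2,\qquad T_j(\mu,v)=\mathbb E\tanh^j(\mu+\sqrt v z).$$

For $\beta,\mu>0$, the equation $q=T_2(\mu,\beta^2q)$ has a unique solution $q(\mu)\in(0,1)$ [17, Proposition 1.3.8].

**Lemma 1** (Brennecke and Yau [18]). *If $\mu>0$ and $q=q(\mu)$ satisfies $\beta^2(1-q)\le1$, then*

$$\frac1n\mathbb E\log\sum_{\sigma\in\{\pm1\}^n}2^{-n}\exp\Big(\frac{\beta}{\sqrt n}\sum_{i<j}Z_{i,j}\sigma_i\sigma_j+\mu\sum_i\sigma_i\Big)\to\frac{\beta^2}4(1+q^2)+\psi(\mu,\beta^2q).$$

### D. Weak Regularity

**Lemma 2** (Frieze and Kannan [19]). *For each $\varepsilon>0$ there is a $K$ with the following property. For every symmetric $B\in[-1,1]^{n\times n}$ there are a partition of $[n]$ into $K$ parts, some possibly empty, and a matrix $B'\in[-1,1]^{n\times n}$ that is constant on each product of two parts, such that $|\sigma^T(B-B')\sigma|\le\varepsilon n^2$ for all $\sigma\in\{\pm1\}^n$.*

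## III. Rate-Distortion Function of the SBM

A reconstruction independent of $G_n$ has expected distortion $N/2$, so we restrict to $0\le D\le N/2$. We parametrize this interval by $\kappa\ge0$, where

$$D=N\Big(\frac12-\frac{\kappa}{4\sqrt{np\bar p}}\Big). \tag{4}$$

For $0\le\beta\le\theta$, define

$$\mathcal F(m,q)=\psi(\beta\theta m,\beta^2q)-\frac{\beta\theta}2m^2+\frac{\beta^2}4q^2,\qquad \ell(\beta,\theta)=\max_{0\le m\le1}\ \min_{0\le q\le m}\mathcal F(m,q). \tag{5}$$

For all $\beta\ge0$, put

$$\phi(\beta,\theta)=\frac{\beta^2}4+\ell(\beta\wedge\theta,\theta),\qquad r_\theta(\kappa)=\max_{\beta\ge0}\Big\{\frac{\beta\kappa}2-\phi(\beta,\theta)\Big\}. \tag{6}$$

**Lemma 3.** *For $0<\beta\le\theta$, the optimizer $(m,q)$ in (5) is unique. If $\beta\theta\le1$, then $m=q=\ell=0$. If $\beta\theta>1$, then $\ell>0$ and $(m,q)$ is the only solution with $m>0$ of*

$$m=T_1(\beta\theta m,\beta^2q),\qquad q=T_2(\beta\theta m,\beta^2q). \tag{7}$$

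*This solution satisfies $\beta^2(1-q)\le1$, and $q=m$ when $\beta=\theta$.*

*The function $\phi$ is $C^1$ on $(0,\infty)^2$. With $(m,q)$ evaluated at $(\beta\wedge\theta,\theta)$,*

$$2\partial_\beta\phi=\beta+\theta m^2-(\beta\wedge\theta)q^2,\qquad 2\partial_\theta\phi=(\beta\wedge\theta)m^2. \tag{8}$$

*Proof.* See Section IV-C. ∎

**Theorem 1** (Rate-distortion function). *For the model (1) and the distortion (2), uniformly in $0\le D\le N/2$,*

$$R_{G_n}(D)=R_{\rm ER}(D)-n\Big[\frac{\kappa^2}4-r_\theta(\kappa)\Big]+o(n). \tag{9}$$

*For fixed $\kappa$, both $R_{G_n}(D)/n$ and $R^{\rm op}_{G_n}(D)/n$ converge to $r_\theta(\kappa)$. This function has the following form.*

1. *If $\theta\le1$ or $\kappa\le1/\theta$, then $r_\theta(\kappa)=\kappa^2/4$.*

2. *If $\theta>1$ and $1/\theta<\kappa<\theta$, the curve is traced out as $\beta$ runs over $(1/\theta,\theta)$, with $(m,q)$ the positive solution of (7), by*
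$$\kappa=\theta m^2+\beta(1-q^2),$$
$$r_\theta(\kappa)=\beta\theta m^2+\frac{\beta^2}4(1-q)(1+3q)-\mathbb E\log\cosh(\beta\theta m+\beta\sqrt q\,z).$$
*In this range $\kappa^2/4-\ell(\theta,\theta)<r_\theta(\kappa)<\kappa^2/4$. The limit is attained by codebooks in which every word is a disjoint union of two cliques.*

3. *If $\theta>1$ and $\kappa\ge\theta$, then $r_\theta(\kappa)=\kappa^2/4-\ell(\theta,\theta)$.*

*Proof.* See Section IV-A. ∎

**Remark 1.** Part 3 is the Shannon lower bound, and (9) at $D=0$ recovers the entropy given by [6]. The hard case is Part 2. For $p=1/2$, the conditional rate-distortion function of [1] equals $n\max\{\kappa^2-\theta^2,0\}/4+o(n)$ at fixed $\kappa$. It vanishes for all $\kappa\le\theta$, which is the range where [1] gives only $R_{G_n}(D)=O(n)$.

**Remark 2.** Complementing both graphs and exchanging $p$ with $\bar p$ preserves (2). Hence Theorem 1 also holds in the disassortative case, where $w_+$ and $w_-$ are swapped.

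The first transition can be seen in every optimal reconstruction.

**Theorem 2** (Communities in optimal reconstructions). *For the model (1) and the distortion (2), fix $\theta,\kappa>0$. Let $\hat G_n$ be produced from $G_n$ alone, with $\mathbb Ed\le D$ and $I(G_n;\hat G_n)\le nr_\theta(\kappa)+o(n)$.*

1. *If $\theta\le1$ or $\kappa\le1/\theta$, then $I(\mathbf X;\hat G_n)=o(n)$.*

2. *Otherwise, let $\beta$ solve $2\partial_\beta\phi(\beta,\theta)=\kappa$, and let $m$ be as in (8). Then*
$$\frac1N\,\mathbb E\sum_{i<j}(2\hat E_{i,j}-1)X_iX_j\ \to\ \gamma:=\Big(1\wedge\frac\theta\beta\Big)m^2>0.$$
*In particular, the $\pm1$ indicator $\hat{\mathbf X}$ of the neighbourhood in $\hat G_n$ of a uniformly chosen vertex satisfies $\mathbb E|\hat{\mathbf X}\cdot\mathbf X|/n\ge\gamma-o(1)$.*

*Proof.* See Section IV-B. ∎

## IV. Proofs of Theorem 1 and Theorem 2

### A. Proof of Theorem 1

Let $\mathcal A_n$ be the set of symmetric $n\times n$ matrices with zero diagonal and all other entries $\pm1$. We identify $\hat G_n$ with the matrix $A\in\mathcal A_n$ given by $A_{i,j}=2\hat E_{i,j}-1$. Write

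$$\frac{E_{i,j}-p}{\sqrt{p\bar p}}=\frac{\theta X_iX_j}{\sqrt n}+\xi_{i,j},\qquad \mathcal H_s(A)=\frac1{\sqrt n}\sum_{i<j}\xi_{i,j}A_{i,j}+\frac{s}{2n}\mathbf X^TA\mathbf X .$$

Expanding (2) gives $\mathbb Ed=N/2-\sqrt n\,\mathbb E\mathcal H_\theta(A)/(4\sqrt{p\bar p})$. Therefore

$$\mathbb Ed\le D\iff\mathbb E\mathcal H_\theta(A)\ge(n-1)\kappa/2. \tag{10}$$

For a law $Q$ on $\mathcal A_n$, let

$$\Phi_n(Q;\beta,s)=\frac1n\log\sum_AQ(A)e^{\beta\mathcal H_s(A)},$$

and let $\Phi^Z_n$ be the same quantity with $Z_{i,j}$ in place of $\xi_{i,j}$.

Given $\mathbf X$, the $\xi_{i,j}$ are independent and centred. Their variances are $1+O((np\bar p)^{-1/2})$ and their third absolute moments are $O((p\bar p)^{-1/2})$. The second and third derivatives of $\Phi_n$ in one $\xi_{i,j}$ are $O(n^{-2})$ and $O(n^{-5/2})$. Replacing the $N$ variables one at a time (Lindeberg's method) gives, uniformly in $Q$ and $\mathbf X$,

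$$\mathbb E[\Phi_n\mid\mathbf X]=\mathbb E[\Phi_n^Z\mid\mathbf X]+O\big((np\bar p)^{-1/2}\big). \tag{11}$$

The next lemma is the core of the paper. It is proved in Section IV-E.

**Lemma 4.** *For $\beta>0$ and $s\ge0$, we have $\max_Q\mathbb E\Phi_n(Q;\beta,s)\to\phi(\beta,s)$. The limit is attained by the following law $Q^*$. If $\ell(\beta\wedge s,s)=0$, then $Q^*$ is uniform on $\mathcal A_n$. Otherwise it is the law of $A_{i,j}=\sigma_i\sigma_j\zeta_{i,j}$, where $\sigma$ is uniform on $\{\pm1\}^n$ and the $\zeta_{i,j}$ are independent signs of mean $1\wedge(s/\beta)$.*

By Lemma 4, $\phi(\cdot,\theta)$ is a limit of convex functions, and hence convex. So the maximum in (6) is attained at any $\beta$ with $2\partial_\beta\phi=\kappa$. By (8), $2\partial_\beta\phi=\beta$ unless $1/\theta<\beta<\theta$. This gives the formulas in Parts 1–3.

For the strict inequalities in Part 2, first note that

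$$r_\theta(\kappa)=\kappa^2/4-(\beta-\kappa)^2/4-\ell(\beta,\theta)<\kappa^2/4.$$

Next, the choice $\beta=\kappa$ in (6) gives $r_\theta(\kappa)\ge\kappa^2/4-\ell(\kappa,\theta)$. We have $\ell(\kappa,\theta)<\ell(\theta,\theta)$, because $2\partial_\beta\ell=\theta m^2-\beta q^2>0$ on $(1/\theta,\theta)$.

**Lower bound.** For a reconstruction produced from $G_n$ alone, $I(\mathbf X,G_n;A)=I(G_n;\hat G_n)$. So (3) and Lemma 4 give

$$\beta\,\mathbb E\mathcal H_s(A)\le I(G_n;\hat G_n)+n\phi(\beta,s)+o(n). \tag{12}$$

Taking $s=\theta$ and using (10), we get $R_{G_n}(D)\ge nr_\theta(\kappa)-o(n)$ for fixed $\kappa$.

**Achievability of the lower bound.** Fix a small $\varepsilon>0$ and put $\kappa'=\kappa+3\varepsilon$. Choose $\beta>0$ with $2\partial_\beta\phi(\beta,\theta)=\kappa'$, and let $Q^*$ be the law in Lemma 4 for $(\beta,\theta)$.

For each $x\in\{\pm1\}^n$, the law $Q^*$ is invariant under $A_{i,j}\mapsto x_ix_jA_{i,j}$. Hence $\mathbb E[\Phi_n^Z\mid\mathbf X]$ does not depend on $\mathbf X$. By the Efron–Stein inequality, $\operatorname{Var}(\Phi_n\mid\mathbf X)=O(1/n)$. With (11) and Lemma 4, this shows that for fixed $\delta\in(0,\beta)$, in probability,

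$$\Phi_n(Q^*;\beta,\theta)=\phi(\beta,\theta)+o(1),\qquad \Phi_n(Q^*;\beta\pm\delta,\theta)\le\phi(\beta\pm\delta,\theta)+o(1).$$

Let $\mathcal T=\{A:|\mathcal H_\theta(A)/n-\kappa'/2|\le\varepsilon\}$. By Chernoff's bound, the law proportional to $Q^*e^{\beta\mathcal H_\theta}$ gives the complement of $\mathcal T$ mass at most

$$\sum_\pm\exp\Big(n\big[\phi(\beta\pm\delta,\theta)-\phi(\beta,\theta)\mp\delta\kappa'/2-\delta\varepsilon+o(1)\big]\Big).$$

This tends to zero if $\delta$ is small. Hence, with probability tending to one,

$$Q^*(\mathcal T)\ge\exp\big(-n[r_\theta(\kappa')+\beta\varepsilon+o(1)]\big).$$

Draw $\lceil e^{n(r_\theta(\kappa')+2\beta\varepsilon)}\rceil$ independent words from $Q^*$. With probability tending to one, one of them lies in $\mathcal T$. Otherwise use the first word. It has $\mathbb E\mathcal H_\theta^2=O(n^2)$, so this event contributes $o(n)$ to $\mathbb E\mathcal H_\theta$. Thus some codebook of this size satisfies (10) for large $n$. Letting $\varepsilon\to0$ gives $R^{\rm op}_{G_n}(D)\le nr_\theta(\kappa)+o(n)$. In Part 2 we have $\beta<\theta$, so all $\zeta_{i,j}=1$ and each word is a disjoint union of two cliques.

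**Uniformity in $D$.** The functions $R_{G_n}/n$ are monotone in $\kappa$ and have a continuous limit, so they converge uniformly on $0\le\kappa\le2\theta$. The same holds for $R_{\rm ER}/n\to r_0(\kappa)=\kappa^2/4$. This proves (9) on that interval.

Now let $\kappa\ge2\theta>0$. Let $(E,\hat E)$ be an optimal pair for one Bernoulli$(p)$ edge at distortion $D/N$, so that $R_{\rm ER}(D)=NI(E;\hat E)$. Put $\Delta_n=NH(E)-H(G_n)$. Every admissible reconstruction satisfies the Shannon lower bound

$$I(G_n;\hat G_n)\ge H(G_n)-\sum_{i<j}H(E_{i,j}\mid\hat E_{i,j})\ge R_{\rm ER}(D)-\Delta_n. \tag{13}$$

Let $p_j=\mathbb P(E=1\mid\hat E=j)$. The distortion constraint reads

$$\mathbb P(\hat E=1)(p_1-p)=\mathbb P(\hat E=0)(p-p_0)\ge\frac\kappa2\sqrt{p\bar p/n}.$$

Hence $p_0\le w_-<w_+\le p_1$. Draw $\hat G_n$ from the block model with edge probabilities $(w_\pm-p_0)/(p_1-p_0)$. Then draw the $E_{i,j}$ independently with success probabilities $p_{\hat E_{i,j}}$. The resulting graph has the law (1), and both inequalities in (13) are equalities.

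Thus $R_{G_n}(D)=R_{\rm ER}(D)-\Delta_n$ for all $\kappa\ge2\theta$. Evaluating at $\kappa=2\theta$ gives $\Delta_n/n\to\ell(\theta,\theta)$, which completes the proof of (9). ∎

### B. Proof of Theorem 2

Let $\Gamma_n=\mathbb E[\mathbf X^TA\mathbf X]/n^2$, and choose $\beta$ with $2\partial_\beta\phi=\kappa$. We have $\mathbb E\mathcal H_s=\mathbb E\mathcal H_\theta+n(s-\theta)\Gamma_n/2$ and $r_\theta(\kappa)=\beta\kappa/2-\phi(\beta,\theta)$. So (10) and (12) give, for every $s>0$,

$$\frac\beta2(s-\theta)\Gamma_n\le\phi(\beta,s)-\phi(\beta,\theta)+o(1).$$

Let $n\to\infty$, and then let $s\to\theta$ from each side. By (8), $\Gamma_n\to(1\wedge\theta/\beta)m^2$.

For a uniformly chosen vertex $i$, we have $\mathbb E|\sum_jA_{i,j}X_j|\ge\mathbb E[X_i\sum_jA_{i,j}X_j]=n\Gamma_n$. This proves Part 2.

In Part 1 we may take $\beta=\kappa$, and then $m=0$. Hence $\Gamma_n\to0$ and $\mathbb E\mathcal H_0(A)\ge n\kappa/2-o(n)$. Apply (3) conditionally on $\mathbf X$ to $\beta\mathcal H_0$. By (11) and Jensen's inequality, its last term is at most $n\beta^2/4+o(n)$. It follows that $I(G_n;\hat G_n\mid\mathbf X)\ge n\kappa^2/4-o(n)$. Since $\mathbf X-G_n-\hat G_n$ is a Markov chain,

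$$I(\mathbf X;\hat G_n)=I(G_n;\hat G_n)-I(G_n;\hat G_n\mid\mathbf X)=o(n).\qquad ∎$$

### C. Proof of Lemma 3

Write $J=\beta\theta$, so that $J\ge\beta^2$. Let $h=\mu+\sqrt vz$ with $\mu,v>0$. The density of $h$ at $y$ is $e^{2\mu y/v}$ times its density at $-y$. Hence $\mathbb E[\tanh h\operatorname{sech}^2h]>0$, and $T_1=\mathbb E[\tanh|h|\tanh(\mu|h|/v)]$. In particular,

$$T_1>T_2\ \text{ if }\mu>v,\qquad T_1=T_2\ \text{ if }\mu=v. \tag{14}$$

Gaussian integration by parts gives

$$\partial_\mu\psi=T_1,\quad\partial_v\psi=-\tfrac12T_2,\quad\partial_\mu T_1=1-T_2,\quad\partial_\mu^2T_1=2\partial_vT_1=-\partial_\mu T_2<0.$$

By uniqueness, $T_2(\mu,\beta^2q)-q$ is positive for $q<q(\mu)$ and negative for $q>q(\mu)$. Since $\partial_\mu T_2>0$, the function $q(\mu)$ is increasing.

The function $T_1$ is decreasing in $v$, strictly concave in $\mu$, and zero at $\mu=0$. So $T_1(\mu,\beta^2q(\mu))/\mu$ is strictly decreasing and less than $1$. Thus (7) has at most one solution with $m>0$, and none if $J\le1$. At such a solution, concavity gives $m\ge Jm(1-q)$, so $\beta^2(1-q)\le1$.

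Let $U(m)=\min_{0\le q\le m}\mathcal F(m,q)$. Since $\partial_q\mathcal F=\frac{\beta^2}2(q-T_2)$, for $m>0$ the minimum is attained only at $q=m\wedge q(Jm)$, which is positive. There are two cases.

- If $q(Jm)>m$, then $m<1$, and $T_1\ge T_2>m$ at $q=m$ by (14). Hence $U'(m)=J(T_1-m)-\frac{\beta^2}2(T_2-m)>0$.
- Otherwise $U'(m)=J(T_1-m)$, which is negative at $m=1$.

So every positive maximizer of $U$ solves (7). For $J\le1$ the only maximizer is therefore $m=0$.

For $J>1$, use the expansion $\psi=\mu^2/2-v^2/4+O(m^3)$, valid when $\mu,v=O(m)$. It gives

$$U(m)\ge\Big[\tfrac12J(J-1)-\tfrac14\beta^2\max\{\beta^2-1,0\}\Big]m^2+O(m^3).$$

This is positive for small $m>0$, so $\ell>0$ and the maximizer is positive.

If $\beta=\theta>1$, the equation $m=T_1(\theta^2m,\theta^2m)$ has a positive root, because $T_1(v,v)=v+O(v^2)$. By (14), the pair $(m,m)$ solves (7).

Finally, the optimizer is unique and hence continuous in $(\beta,\theta)$. The envelope theorem gives $2\partial_\beta\ell=\theta m^2-\beta q^2$ and $2\partial_\theta\ell=\beta m^2$. The first of these vanishes at $\beta=\theta$, so $\phi$ is $C^1$ and (8) holds. ∎

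### D. Three Auxiliary Lemmas

The first lemma is the inequality that singles out $\pm1$ spins among all priors.

**Lemma 5.** *Let $0<v\le\mu$. Put $c=T_2(\mu,v)/T_1(\mu,v)$, $\eta=\mu-cv$ and $y=c\sqrt v+z$. Then $0<c\le1$, $\eta\ge0$, and for every real $b$,*

$$\Xi(b):=\mathbb E\,\frac{\cosh(\eta+by)\,e^{-b^2/2}}{\cosh(\eta+\sqrt v\,y)\,e^{-v/2}}\le1 .$$

*Proof.* The bounds on $c$ and $\eta$ follow from (14). Clearly $\Xi(\sqrt v)=1$. Since $\eta+\sqrt vy=\mu+\sqrt vz$,

$$\Xi'(\sqrt v)=c\sqrt v\,T_1+\sqrt v(1-T_2)-\sqrt v=0.$$

Completing the square shows that $\Xi(b)$ is a positive constant times $\mathbb Eu(\sqrt v(b+z))$, where

$$u(x)=e^{\eta+cx}\operatorname{sech}(\eta+x)+e^{-\eta-cx}\operatorname{sech}(\eta-x).$$

If $\mu=v$, then $u\equiv2$ and we are done. So assume $\mu>v$, which gives $c<1$ and $\eta>0$.

It suffices to find $x_0$ with $(x-x_0)u'(x)\le0$ for all $x$. Indeed, $\Xi'(b)$ has the sign of

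$$\int u'(x)\,e^{-x^2/(2v)}\,e^{b(x-x_0)/\sqrt v}\,dx.$$

This integral is then nonincreasing in $b$, so the critical point $\sqrt v$ is a global maximum.

Let $\omega=\eta-\operatorname{artanh}c$. Differentiation shows that $u'(x)$ is a positive multiple of

$$e^{-\eta-cx}\frac{\sinh(\omega-x)}{\cosh^2(\eta-x)}-e^{\eta+cx}\frac{\sinh(\omega+x)}{\cosh^2(\eta+x)}.$$

This is nonnegative for $x\le-|\omega|$ and nonpositive for $x\ge|\omega|$. For $|x|<|\omega|$ it has the sign of $-\omega\Theta(x)$, where

$$\Theta(x)=2\eta+2cx+\log\frac{\sinh(\omega+x)}{\sinh(\omega-x)}-2\log\frac{\cosh(\eta+x)}{\cosh(\eta-x)},$$

$$\Theta'(x)=2c+\frac{2\sinh2\omega}{\cosh2\omega-\cosh2x}-\frac{4\sinh2\eta}{\cosh2\eta+\cosh2x}.$$

The middle term of $\Theta'$ equals $\coth(\omega+x)+\coth(\omega-x)$, and the last fraction lies in $(0,4)$.

- **Case 1: $\omega<0$.** The middle term is below $-2$, so $\Theta$ is decreasing.
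- **Case 2: $\omega>0$.** Now $\Theta'>-2$. Since $\omega<\eta$, we get $\Theta(x)\ge2\eta-2x>0$ on $[0,\omega)$. Also $\Theta'$ increases with $|x|$, so $\Theta$ is concave on $(-\omega,0]$. Hence $\{\Theta>0\}$ is an interval with right endpoint $\omega$.

In both cases $u'$ is first nonnegative and then nonpositive. ∎

The next lemma replaces convexity. Let $\langle\cdot\rangle$ denote the average under a random probability measure on $n\times k$ matrices $S$ with $S^TS=nI$. For independent samples $S_1,S_2,\dots$, put $\mathsf R_{ij}=S_i^TS_j/n$ and $\bar{\mathsf R}=\mathbb E\langle\mathsf R_{12}\rangle$. Then $\bar{\mathsf R}$ is symmetric and $0\preceq\bar{\mathsf R}\preceq I$.

**Lemma 6.** *Fix $k$ and a symmetric $k\times k$ matrix $\Lambda$, and let $n\to\infty$. Suppose that for each $j\ge2$, uniformly over nonrandom functions $f(S_1,\dots,S_j)$ bounded by $1$,*

$$\mathbb E\Big\langle f\cdot\Big(j\,\mathsf R_{1,j+1}-\bar{\mathsf R}-\sum_{i=2}^j\mathsf R_{1i}\Big)\Big\rangle\to0. \tag{15}$$

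*Then $n^{-2}\,\mathbb E\|\langle S\Lambda S^T\rangle\|_F^2\ge\operatorname{tr}(\Lambda\bar{\mathsf R}\Lambda\bar{\mathsf R})-o(1)$.*

*Proof.* We first show that $\mathsf R_{12}$ is asymptotically symmetric. Let $\alpha_{ij}$ be a fixed entry of $\mathsf R_{ij}-\mathsf R_{ij}^T$. Then $\alpha_{ij}=-\alpha_{ji}$ and $|\alpha_{ij}|\le2$. Let $g_i$ be the average of $\alpha_{ij}$ over $S_j$, for $j\ne i$. Note that $\langle g_1\rangle=0$.

The antisymmetric part of (15), with $j=2$ and $f=\alpha_{12}$, gives

$$\mathbb E\langle(\alpha_{12}-g_1+g_2)^2\rangle=\mathbb E\langle\alpha_{12}^2\rangle-2\mathbb E\langle g_1^2\rangle\to0.$$

Substituting $g_1-g_i$ for $\alpha_{1i}$ in the antisymmetric part of (15) now gives $\mathbb E\langle f\sum_{i\le j}g_i\rangle\to0$ for every $j\ge2$.

Take $f=\max_{i\le j}\alpha_{i1}-\frac1j\sum_{i\le j}\alpha_{i1}$. Up to an error that vanishes in $L^2$, this equals $g_j^*-\frac1j\sum_{i\le j}g_i$, where $g_j^*=\max_{i\le j}g_i$. Therefore

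$$\mathbb E\langle g_1^2\rangle=j\,\mathbb E\langle(g_j^*-g_{j-1}^*)g_j\rangle+o(1)\le2j\,\mathbb E\langle g_j^*-g_{j-1}^*\rangle+o(1).$$

Divide by $j$ and sum over $2\le j\le j_0$. The right side telescopes to at most $8+o(1)$. Since the harmonic series diverges, $\mathbb E\langle g_1^2\rangle\to0$. Hence $\mathsf R_{12}-\mathsf R_{21}\to0$ in $L^2$.

Now write $[\mathsf R,\mathsf R']=\operatorname{tr}(\Lambda\mathsf R\Lambda\mathsf R'^T)$, and set

$$x_0=[\bar{\mathsf R},\bar{\mathsf R}],\quad x_1=\mathbb E\langle[\mathsf R_{12},\mathsf R_{12}]\rangle,\quad x_2=\mathbb E\langle[\mathsf R_{12},\mathsf R_{13}]\rangle,\quad x_3=\mathbb E\langle[\mathsf R_{12},\mathsf R_{34}]\rangle.$$

Apply (15) with $j=2$ to the entries of $\mathsf R_{12}$, and with $j=3$ to the entries of $\mathsf R_{23}$. Using the symmetry just proved, we get

$$2x_2=x_0+x_1+o(1),\qquad3x_3=x_0+2x_2+o(1).$$

It follows that

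$$0\le n^{-2}\,\mathbb E\big\|\langle S\Lambda S^T\rangle-\langle S\rangle\Lambda\langle S\rangle^T\big\|_F^2=x_1-2x_2+x_3=\frac{x_1-x_0}3+o(1).$$

Since $x_1=n^{-2}\mathbb E\|\langle S\Lambda S^T\rangle\|_F^2$, this is the claim. ∎

The third lemma is a bound of Guerra's type, in which the prior is arbitrary and $\Lambda$ may be indefinite.

**Lemma 7.** *Fix $\beta,v,\tau>0$, a symmetric $k\times k$ matrix $\Lambda$, and $a\in\mathbb R^k$ with $a^T\Lambda a=1$. For $n$ in some sequence, let $\nu_n$ be a nonzero finite measure on finitely many pairs $(A,S)$ satisfying*

$$A\in\mathcal A_n,\qquad S^TS=nI,\qquad\|A-S\Lambda S^T\|_{\rm op}\le\tau n.$$

*For every $\varepsilon>0$ there is a bounded sequence $l_n\in\mathbb R^k$ such that, for large $n$, we have $l_n\cdot a\ge\sqrt v-\varepsilon$ and*

$$\begin{aligned}\frac1n\mathbb E\log\int e^{\frac\beta{\sqrt n}\sum_{i<j}Z_{i,j}A_{i,j}}\,d\nu_n\le{}&\frac1n\mathbb E\log\int e^{\sum_iz_i(Sl_n)_i-n|l_n|^2/2}\,d\nu_n\\&+\frac{\beta^2}4+\frac{v^2}{4\beta^2}+\frac{\beta^2}2\tau\|\Lambda\|_*+\varepsilon .\end{aligned}$$

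*Proof.* We may normalize $\nu_n$ to have mass one. Let $W$ be an independent $n\times k$ standard Gaussian matrix. For $t\in[0,1]$ and $L\in\mathbb R^{k\times k}$, put

$$\varphi(t,L)=\frac1n\log\int\exp\Big(\beta\sqrt{t/n}\sum_{i<j}Z_{i,j}A_{i,j}+\operatorname{tr}(W^TSL)\Big)d\nu_n,$$

and let $\langle\cdot\rangle$ be the corresponding Gibbs average. The mean $\mathbb E\varphi$ depends on $L$ only through $P=LL^T$. Define

$$F(t,P)=\mathbb E\varphi(t,L)-\frac{\beta^2tN}{2n^2}-\frac12\operatorname{tr}P.$$

Then $F(0,0)=0$, and Gaussian integration by parts gives

$$\partial_tF=-\frac{\beta^2}{4n^2}\mathbb E\|\langle A\rangle\|_F^2,\qquad\nabla_PF=-\frac12\bar{\mathsf R}. \tag{16}$$

In particular $F\le0$, and $F$ is nonincreasing in $P$.

*Step 1: a contact point.* Let $C_0=\frac{v^2}{4\beta^2}+\frac{\beta^2}2\tau\|\Lambda\|_*+\frac\varepsilon2$. For a small $\delta\in(0,1/2]$, independent of $n$, consider

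$$V(t,P)=F(t,P)-\frac{(a^TPa-(1-t)v)^2}{2\delta}+\delta(\log\det P-\operatorname{tr}P)-C_0t.$$

It attains its maximum over $t\in[0,1]$ and $P\succ0$. From now on, $(t,P)$ denotes a maximizer.

The maximum is at least $V(0,vI/|a|^2)\ge-C$, where $C$ does not depend on $n$ or $\delta$. Since $\log\det P\le\frac12\operatorname{tr}P$, it follows that

$$\operatorname{tr}P\le2C/\delta,\qquad(a^TPa-(1-t)v)^2\le2C\delta. \tag{17}$$

With $\rho=\frac2\delta((1-t)v-a^TPa)$, stationarity in $P$ reads

$$\bar{\mathsf R}+2\delta I=\rho\,aa^T+2\delta P^{-1}. \tag{18}$$

We claim that $t=0$ for all large $n$. Suppose instead that $t>0$ along a subsequence. Then $\partial_tV\ge0$, that is,

$$C_0\le\partial_tF+\rho v/2. \tag{19}$$

This forces $\rho>0$, and (18) then gives $P\succeq\delta I$.

*Step 2: the identities (15) hold along this subsequence.* Let $L=P^{1/2}$ and $M=S^TW/n$. The function $\varphi(t,\cdot)$ is convex. Its gradient is $\langle M\rangle$, and its Hessian is $n$ times the Gibbs covariance of $M$.

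The difference $V(t,L'L'^T)-\mathbb E\varphi(t,L')$ is an explicit function of $L'$. By (17) and $P\succeq\delta I$, its second derivatives are bounded uniformly in $n$ on the ball $\|L'-L\|_F\le\sqrt\delta/2$. On this ball, convexity and maximality therefore give

$$0\le\mathbb E\varphi(t,L')-\mathbb E\varphi(t,L)-\operatorname{tr}\big((L'-L)^T\mathbb E\langle M\rangle\big)\le C_\delta\|L'-L\|_F^2. \tag{20}$$

This bounds the Hessian of $\mathbb E\varphi$ at $L$, so $\mathbb E\langle\|M-\langle M\rangle\|_F^2\rangle=O(1/n)$.

The Gaussian Poincaré inequality gives $\operatorname{Var}\varphi=O(1/n)$ on the same ball. By convexity, each entry of $\langle M\rangle$ lies between the left and right difference quotients of $\varphi$ with step $n^{-1/4}$. Combined with (20), this gives $\mathbb E\|\langle M\rangle-\mathbb E\langle M\rangle\|_F=O(n^{-1/4})$. Hence

$$\mathbb E\big\langle\|M-\mathbb E\langle M\rangle\|_F\big\rangle\to0. \tag{21}$$

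For nonrandom $f(S_1,\dots,S_j)$, integration by parts in $W$ gives

$$\mathbb E\langle f\,M(S_1)\rangle=\mathbb E\Big\langle f\cdot\Big(I+\sum_{i=2}^j\mathsf R_{1i}-j\,\mathsf R_{1,j+1}\Big)\Big\rangle L,\qquad\mathbb E\langle M\rangle=(I-\bar{\mathsf R})L.$$

Since $\|L^{-1}\|_{\rm op}\le\delta^{-1/2}$, (21) implies (15).

*Step 3: a contradiction.* If $\mathsf R\succeq\mathsf R'\succeq0$, then

$$\operatorname{tr}(\Lambda\mathsf R\Lambda\mathsf R)-\operatorname{tr}(\Lambda\mathsf R'\Lambda\mathsf R')=\operatorname{tr}\big(\Lambda(\mathsf R-\mathsf R')\Lambda(\mathsf R+\mathsf R')\big)\ge0.$$

By (18), this applies to $\mathsf R=\bar{\mathsf R}+2\delta I$ and $\mathsf R'=\rho aa^T$. It yields

$$\operatorname{tr}(\Lambda\bar{\mathsf R}\Lambda\bar{\mathsf R})\ge\rho^2-8\delta\operatorname{tr}\Lambda^2.$$

The duality between the operator and nuclear norms gives

$$\|\langle A\rangle\|_F^2\ge\|\langle S\Lambda S^T\rangle\|_F^2-2n^2\tau\|\Lambda\|_*.$$

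Combining these bounds with Lemma 6, (16) and (19), we obtain

$$C_0\le\frac{\rho v}2-\frac{\beta^2\rho^2}4+\frac{\beta^2}2\tau\|\Lambda\|_*+2\beta^2\delta\operatorname{tr}\Lambda^2+o(1).$$

The first two terms sum to at most $v^2/(4\beta^2)$. For small $\delta$ this contradicts the definition of $C_0$. So $t=0$ for all large $n$.

*Step 4: conclusion.* Put $l_n=Pa/\sqrt{a^TPa}$. By the Cauchy–Schwarz inequality, $l_nl_n^T\preceq P$. By (17), the $l_n$ are bounded, and $l_n\cdot a=\sqrt{a^TPa}\ge\sqrt v-\varepsilon$ if $\delta$ is small. Again for small $\delta$,

$$F(1,0)-C_0-\frac\varepsilon2\le V(1,\delta I)\le V(0,P)\le F(0,P)\le F(0,l_nl_n^T).$$

This gives the stated inequality. ∎

### E. Proof of Lemma 4

By (11), it suffices to treat $\Phi_n^Z$. This involves only the parameters $\beta$ and $s$. We now write $\theta$ for $s$, and put $J=\beta\theta$.

**Upper bound for $\beta\le\theta$.** Let $Q=Q_n$ be arbitrary. Replace $Z_{i,j}$ by $Z_{i,j}X_iX_j$, which preserves the joint law of $(Z,\mathbf X)$, and apply Jensen's inequality in $\mathbf X$. This gives

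$$\mathbb E\Phi_n^Z\le\frac1n\mathbb E\log\sum_{B\in\mathcal A_n}\sum_{\sigma\in\{\pm1\}^n}\frac{Q(B)}{2^n}\exp\Big(\frac\beta{\sqrt n}\sum_{i<j}Z_{i,j}\sigma_i\sigma_jB_{i,j}+\frac J{2n}\sigma^TB\sigma\Big). \tag{22}$$

Fix $\varepsilon\in(0,1)$. We sort the pairs $(B,\sigma)$ into classes by means of two approximations of $B$.

First, let $\lambda_j$ be the eigenvalues of $B/n$, so that $\sum_j\lambda_j^2\le1$. With $\tau_i=2^{-i}\varepsilon$,

$$\sum_{i\ge1}\tau_i\sum_{j:|\lambda_j|\ge\tau_i}|\lambda_j|\le2\sum_j\lambda_j^2\le2.$$

So for some $i\le\lceil2/\varepsilon\rceil$, the $i$-th term is at most $\varepsilon$. Put $\tau=\tau_i$. There are $k\le\tau^{-2}$ eigenvalues with $|\lambda_j|\ge\tau$. Round them towards zero to multiples of $\tau$, and place them in a diagonal matrix $\Lambda$. Let the columns of $S_B$ be corresponding orthogonal eigenvectors of length $\sqrt n$. Then

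$$S_B^TS_B=nI,\qquad\|B-S_B\Lambda S_B^T\|_{\rm op}\le\tau n,\qquad\tau\|\Lambda\|_*\le\varepsilon. \tag{23}$$

Second, fix for each $B$ a partition as in Lemma 2. Let $\pi\in\{\pm1\}^K$ list the signs of the sums of $\sigma$ over the parts. Let $e\in\{\pm1\}^n$ take the value $\pi_j$ on the $j$-th part. Then $e$ is determined by $B$ and $\pi$, and

$$e\cdot\sigma\ge0,\qquad\sigma^TB\sigma\le(e\cdot\sigma)^2+\varepsilon n^2. \tag{24}$$

The class of $(B,\sigma)$ records $\tau$, $\Lambda$, $\pi$, and the grid cube of side $1/n$ that contains $S_B^T\sigma/n$. This last vector lies in the unit ball of $\mathbb R^k$, so the number of classes is polynomial in $n$.

The logarithm of the sum in (22) over one class is $\beta\sqrt n$-Lipschitz in $Z$. By Gaussian concentration, restricting (22) to the class $\mathcal C_n$ with the largest expected logarithm changes it by $o(1)$.

To bound the limit superior, we may pass to a subsequence along which $\tau$, $\Lambda$ and $\pi$ are constant and the cubes converge to a point $u$ with $|u|\le1$. Since $\tau\le\varepsilon/2$, for large $n$ we have

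$$\big|\sigma^TB\sigma/n^2-u^T\Lambda u\big|\le\varepsilon\quad\text{on }\mathcal C_n. \tag{25}$$

If $u^T\Lambda u\le0$, which includes the case $k=0$, Jensen's inequality bounds (22) by $\beta^2/4+J\varepsilon/2+o(1)$. This is enough, because $\ell\ge0$.

Otherwise put $m=\sqrt{u^T\Lambda u}\in(0,1]$. Let $q\in(0,m]$ minimize $\mathcal F(m,\cdot)$ on $[0,m]$. Set

$$\mu=Jm,\qquad v=\beta^2q,\qquad a=u/m.$$

Because $\beta\le\theta$, we have $0<v\le\mu$. Let $c$ and $\eta$ be as in Lemma 5.

Give each $(B,\sigma)\in\mathcal C_n$ the weight $2^{-n}Q(B)$, and map it to

$$A=(\sigma_i\sigma_jB_{i,j})_{i,j},\qquad S=\operatorname{diag}(\sigma)S_B.$$

By (23), Lemma 7 applies to the resulting measure $\nu_n$. Put $b=S_Bl_n$, so that $(Sl_n)_i=\sigma_ib_i$ and $|b|^2=n|l_n|^2$. Using (25), we get

$$\mathbb E\Phi_n^Z\le\frac J2m^2+\frac{\beta^2}4(1+q^2)+\frac1n\mathbb E\log\mathcal Z+O(\varepsilon)+o(1), \tag{26}$$

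where

$$\mathcal Z=\sum_{(B,\sigma)\in\mathcal C_n}\frac{Q(B)}{2^n}\exp\sum_i\Big(z_i\sigma_ib_i-\frac{b_i^2}2\Big).$$

Here and below, the implied constants depend only on $\beta$ and $\theta$.

On $\mathcal C_n$, for large $n$, we have $b\cdot\sigma=n(l_n\cdot u+o(1))\ge n(m\sqrt v-2\varepsilon)$. By (24) and (25), we also have $e\cdot\sigma\ge n(m-\sqrt{2\varepsilon})$. Since $c,\eta\ge0$ and $cv+\eta=\mu$, it follows that

$$1\le\exp\big(c\sqrt v\,b\cdot\sigma+\eta\,e\cdot\sigma-n\mu m+O(\sqrt\varepsilon\,n)\big)\quad\text{on }\mathcal C_n.$$

Insert this factor in $\mathcal Z$. Since $\pi$ and $l_n$ are fixed, the vectors $e$ and $b$ depend only on $B$. Extend the sum to all $\sigma$, keeping only those $B$ that occur in $\mathcal C_n$. With $y_i=c\sqrt v+z_i$, we obtain

$$\mathcal Z\le e^{-n\mu m+O(\sqrt\varepsilon\,n)}\sum_BQ(B)\prod_{i=1}^n\cosh(\eta+e_ib_iy_i)\,e^{-b_i^2/2}.$$

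Divide the last sum by $\prod_i\cosh(\eta+\sqrt vy_i)e^{-v/2}$. By independence and Lemma 5, the quotient has expectation at most $1$. Its expected logarithm is therefore at most $0$, and so

$$\frac1n\mathbb E\log\mathcal Z\le\psi(\mu,v)-Jm^2+O(\sqrt\varepsilon).$$

Substituting in (26) gives

$$\mathbb E\Phi_n^Z\le\frac{\beta^2}4+\mathcal F(m,q)+O(\sqrt\varepsilon)+o(1)\le\phi(\beta,\theta)+O(\sqrt\varepsilon)+o(1).$$

Letting $\varepsilon\to0$ proves the upper bound.

**Upper bound for $\beta>\theta$.** Let $Y_{i,j}=\theta X_iX_j/\sqrt n+Z_{i,j}$. Let $\mathbb P_Y$, $\mathbb P_0$ and $\mathbb P_Q$ be the laws of $Y$, of $Z$, and of $\beta A/\sqrt n+Z$ with $A\sim Q$. Since relative entropy is nonnegative,

$$n\,\mathbb E\Phi_n^Z(Q;\beta,\theta)-\frac{\beta^2N}{2n}=\mathbb E\log\frac{d\mathbb P_Q}{d\mathbb P_0}(Y)\le D_{\rm KL}(\mathbb P_Y\|\mathbb P_0).$$

This holds for every $\beta$. It is an equality when $\beta=\theta$ and $Q$ is the law $Q_0$ of $A_{i,j}=\sigma_i\sigma_j$. The previous case therefore gives $D_{\rm KL}(\mathbb P_Y\|\mathbb P_0)\le n\ell(\theta,\theta)+o(n)$, a bound which is trivial when $\theta=0$. Hence $\mathbb E\Phi^Z_n\le\phi(\beta,\theta)+o(1)$.

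**Attainment.** If $Q$ is uniform, then $\mathbb E\Phi_n^Z=\frac Nn\mathbb E\log\cosh(\beta Y_{1,2}/\sqrt n)\to\beta^2/4$. This settles the case $\ell(\beta\wedge\theta,\theta)=0$.

Next let $1/\theta<\beta\le\theta$, and let $(m,q)$ be the positive solution of (7). For $Q=Q_0$, symmetry allows us to take $\mathbf X=(1,\dots,1)$. Then

$$\frac J{2n}\mathbf X^TA\mathbf X=\frac J{2n}\Big(\sum_i\sigma_i\Big)^2-\frac J2\ge Jm\sum_i\sigma_i-\frac{nJm^2}2-\frac J2.$$

By Lemma 3, $\beta^2(1-q)\le1$. Lemma 1 with $\mu=Jm$ therefore gives

$$\liminf_{n\to\infty}\mathbb E\Phi_n^Z(Q_0;\beta,\theta)\ge\frac{\beta^2}4+\mathcal F(m,q)=\phi(\beta,\theta).$$

Finally let $\beta>\theta>1$. A sign $\zeta$ of mean $\theta/\beta$ satisfies, uniformly in real $x$,

$$\log\mathbb Ee^{\beta x\zeta}=\theta x+\tfrac12(\beta^2-\theta^2)x^2+O(|x|^3).$$

Apply this with $x=\sigma_i\sigma_jY_{i,j}/\sqrt n$ and sum over $i<j$. We obtain

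$$\mathbb E\Phi_n^Z(Q^*;\beta,\theta)=\mathbb E\Phi_n^Z(Q_0;\theta,\theta)+\frac{\beta^2-\theta^2}4+o(1)\to\phi(\beta,\theta).\qquad ∎$$

## V. Conclusion and Future Work

We determined the balanced Hamming rate-distortion function of the symmetric two-community SBM to within $o(n)$, for fixed $\theta$ and $np(1-p)\to\infty$. The communities lower the rate by an amount of order $n$ exactly when $\theta>1$ and the rate exceeds $1/(4\theta^2)$ nats per node. The same condition decides whether optimal reconstructions allow partial recovery.

Several cases are not covered. Bounded degrees fall outside the Gaussian approximation (11). Unequal or more numerous communities, and the unweighted Hamming distortion at $p\neq1/2$, would need a different one-dimensional inequality in place of Lemma 5. Our codes also rely on exhaustive search, and we do not know whether the middle phase can be attained in polynomial time.
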